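# Classifying Irregularly Sampled Trajectories: Sharp Thresholds for the Brownian Bridge Movement Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based classification groups trajectories by the likelihood of a movement parameter. The exact algorithms known for it assume bitonic likelihood functions. We determine how irregular the sampling may be before this assumption fails in the Brownian bridge movement model, and what happens afterwards. The answer depends on the *spread* $\kappa$ of a trajectory. For equal location errors and evenly split links, this is the ratio of the longest to the shortest sampling interval.

We show that the likelihood can have $j\ge 2$ critical points if and only if $\kappa$ exceeds the reciprocal of the smallest node of a certain Gauss or Gauss–Radau quadrature rule. Hence bitonicity is guaranteed exactly for $\kappa\le2$. The maximum number $t(\kappa)$ of interior local maxima is a step function with jumps at $3,\ 4+\sqrt6,\ 11.28\ldots$, and it grows like $1.20\sqrt\kappa$.

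Classification with a discrete set of parameter values is solvable in polynomial time for $\kappa\le3$. It is NP-hard for every $\kappa>3$, even with only two different sampling intervals. Measuring the information criterion from the perfect fit, we give a polynomial-time $(t(\kappa)+\varepsilon)$-approximation for discrete and continuous parameters and any penalty factor of at least 1. Under the Unique Games Conjecture, the factor $t(\kappa)$ is optimal for every $\kappa$.

## 1 Introduction

Tracking devices rarely record positions at a constant rate. They miss fixes, and they change their schedule to save energy. The Brownian bridge movement model (BBMM) [9] accommodates such data. It describes movement by one parameter, the diffusion coefficient, which is estimated by maximum likelihood.

Alewijnse et al. [1] use this parameter to classify trajectories. A *classification* selects some parameter values, pays a penalty for each, and assigns every trajectory to the value that explains it best. We ask how the complexity of this task depends on the irregularity of the sampling. We first review earlier work and the model, and then state our results.

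### 1.1 Classification and the Shape of the Likelihood

A function is *bitonic* if it first increases and then decreases, where either part may be empty. For bitonic log-likelihoods and a discrete set of parameter values, Alewijnse et al. [1] compute an optimal classification by dynamic programming. This case is a form of facility location on a line, as studied by Hassin and Tamir [7].

Alewijnse et al. also prove NP-hardness, but their reductions use discontinuous functions that are not BBMM likelihoods. For the BBMM they argue that bitonicity is a safe assumption, remarking that counterexamples need the sampling rate and the speed to vary roughly a hundredfold. The complexity of classifying actual BBMM trajectories is not addressed by these results.

In statistics, likelihoods of variance components are known to be multimodal at times. Gross et al. [5] and Grządziel [6] count or bound the complex critical points in related mixed models. For our likelihood, counting degrees gives at most $2d-1$ critical points if there are $d$ different sampling intervals, however close these are to each other. Zwiernik et al. [15] identify a region of concavity for Gaussian likelihoods with linear covariance structure. We are not aware of an earlier bound on the number of local maxima in terms of the ratio of the variances. The simplest case of our bound, bitonicity for $\kappa\le2$, is elementary and may well be known.

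### 1.2 The Brownian Bridge Likelihood

Following Horne et al. [9], every second observation of a planar trajectory is held out. A *link* consists of two consecutive retained observations, at time distance $T$, and the held-out observation between them, taken after a fraction $\alpha$ of that time.

Let $\Delta$ be the deviation of the held-out position from linear interpolation. For diffusion coefficient $x\ge0$, the coordinates of $\Delta$ are independent centred Gaussians with variance $T\alpha(1-\alpha)x+\sigma^2$. Here $\sigma^2=(1-\alpha)^2\delta^2+\alpha^2\delta'^2>0$, and $\delta,\delta'$ are the location errors of the retained observations. Up to an additive constant, the log-likelihood of a trajectory $\tau$ is therefore

$$L_\tau(x)=-\sum_{l\in\tau}\Big(\ln(x+a_l)+\frac{b_l}{x+a_l}\Big),\tag{1}$$

where for each link

$$a=\frac{\sigma^2}{T\alpha(1-\alpha)}>0,\qquad b=\frac{\|\Delta\|^2}{2T\alpha(1-\alpha)}\ge 0 .$$

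We call $a_l$ the *offset* of link $l$. Our upper bounds use only the form (1). Our lower bounds use only *standard* trajectories, which have $\alpha=1/2$ and $\delta=\delta'=1$ throughout, so that $a=2/T$ and $b=a\|\Delta\|^2$.

**Definition 1.1.** The *spread* of a trajectory is $\max_l a_l/\min_l a_l$.

For a standard trajectory, the spread is the ratio of its longest to its shortest sampling interval.

### 1.3 Problem Statement and Results

We are given $k$ trajectories with rational data, a penalty factor $p\ge0$ and a domain $\mathcal D$. In the *discrete* problem $\mathcal D$ is a given set of $m$ non-negative values, and in the *continuous* problem $\mathcal D=[0,\infty)$. The goal is a finite non-empty set $S\subseteq\mathcal D$ that minimises the information criterion

$$p|S|-2\sum_\tau\max_{x\in S}L_\tau(x).$$

The usual penalties are $p=2$ (AIC) and $p=\ln k$ (BIC).

Changing the unit of length shifts this criterion by a constant, so approximation ratios require a reference point. We use the perfect fit, as is customary for deviances.

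**Definition 1.2.** The *deviance* of $\tau$ is $D_\tau(x)=2(\max_{\mathcal D}L_\tau-L_\tau(x))$. The *cost* of $S$ is

$$\operatorname{cost}(S)=p|S|+\sum_\tau\min_{x\in S}D_\tau(x),$$

and $\mathrm{OPT}$ is the minimum cost.

The cost and the information criterion differ by a constant, so they have the same minimisers.

In Section 2 we define thresholds $\kappa_2<\kappa_3<\cdots$ from the zeros of Legendre polynomials (see Table 1). We prove that $L_\tau$ can have $j$ critical points exactly if spreads above $\kappa_j$ are allowed. It follows that the maximum number of local maxima in $(0,\infty)$, over trajectories of spread at most $\kappa$, is

$$t(\kappa)=\min\{t\ge1:\kappa\le\kappa_{2t+1}\}.$$

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\kappa_j$ | $2$ | $3$ | $3+\sqrt3$ | $4+\sqrt6$ | $5+\sqrt{15}$ | $11.28\ldots$ |

*Table 1: The first thresholds.*

In Section 3 we show that $t(\kappa)$ also governs classification. Suppose that every trajectory has spread at most $\kappa$.

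- For $\kappa\le3$, the discrete problem can be solved exactly in $O(km^3)$ time from a table of likelihood values.
- For every $\kappa$, a solution of cost at most $t(\kappa)\,\mathrm{OPT}+\varepsilon$ can be found in time polynomial in the input size and $1/\varepsilon$, for both problems.
- For every $\kappa>3$, both problems are NP-hard, with either AIC or BIC. They are at least as hard to approximate as vertex cover in $t(\kappa)$-uniform hypergraphs. Under the Unique Games Conjecture, this rules out any constant factor below $t(\kappa)$.

Bitonicity is thus lost at spread 2, while tractability is lost at spread 3.

## 2 Critical Points of the Likelihood

A *critical point* is a zero in $[0,\infty)$ of

$$L_\tau'(x)=\sum_{l\in\tau}\Big(\frac{b_l}{(x+a_l)^2}-\frac1{x+a_l}\Big).$$

This derivative is negative for $x\ge\max_l b_l$.

### 2.1 Quadrature Rules

For $j\ge2$ we define a quadrature rule $\mathcal Q_j$ on $[0,1]$. Let $\mathsf P_s$ denote the Legendre polynomial of degree $s$.

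- If $j=2s$, then $\mathcal Q_j$ is the Gauss rule. Its $s$ nodes are the zeros of $\mathsf P_s(2y-1)$, and they lie in $(0,1)$.
- If $j=2s-1$, then $\mathcal Q_j$ is the Gauss–Radau rule. Its $s$ nodes are the zeros of $\mathsf P_s(2y-1)-\mathsf P_{s-1}(2y-1)$. One of them is $1$, and the others lie in $(0,1)$.

Denote the nodes by $y_1<\dots<y_s$ and the weights by $w_1,\dots,w_s$. It is classical [4, 14] that all weights are positive and that

$$\sum_i w_i\,q(y_i)=\int_0^1q(y)\,dy\qquad\text{for all polynomials } q \text{ of degree at most } j-1.\tag{2}$$

We set $\kappa_j=1/y_1$.

As in the Chebyshev–Markov theory of moments [10], we use a test polynomial that vanishes at the nodes. Let

$$q_j(y)=(y-y_1)\prod_{y_1<y_i<1}(y-y_i)^2\cdot\begin{cases}1&j\text{ even},\\ 1-y&j\text{ odd}.\end{cases}$$

It has degree $j-1$ and is non-negative on $[y_1,1]$. By (2), its integral over $[0,1]$ is zero.

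The thresholds increase strictly. Indeed, $\mathcal Q_{j+1}$ also integrates $q_j$ to zero. If all its nodes were in $[y_1,1]$, they would all be nodes of $\mathcal Q_j$. But $\mathcal Q_{j+1}$ has either more nodes than $\mathcal Q_j$ or more nodes in $(0,1)$.

The smallest Gauss node is asymptotic to $\beta^2/(4s^2)$, where $\beta=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$ [14, Theorem 8.1.1]. Hence $\kappa_j\sim(j/\beta)^2$ and $t(\kappa)\sim\frac\beta2\sqrt\kappa$.

### 2.2 Upper Bound

**Lemma 2.1.** *Let $j\ge2$. If $\tau$ has spread at most $\kappa_j$, then $L_\tau$ has fewer than $j$ critical points, counted with multiplicity.*

*Proof.* Scaling $x$ and all $a_l,b_l$ by a common factor changes (1) by a constant. So we may assume that all offsets lie in $[1,\kappa_j]$. Suppose that $z_1,\dots,z_j\ge0$ are zeros of $L'_\tau$, listed with repetition according to multiplicity.

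Let $Q(y)=\int_y^1q_j$. This polynomial has degree $j$ and satisfies $Q(0)=0$. It is non-increasing on $[y_1,1]$ and positive on $[y_1,1)$. Define

$$R(a)=Q(1/a)\prod_{r=1}^j\frac a{a+z_r}.$$

On $[1,\kappa_j]$ every factor is non-negative and non-decreasing. Hence $R\ge0$ and $R'\ge0$ on this interval, and $R(a)>0$ for $1<a\le\kappa_j$.

Since $Q(0)=0$, the numerator $a^jQ(1/a)$ is a polynomial of degree at most $j-1$. The partial fraction expansion of $R$ can therefore be written as

$$R(a)=\Lambda\Big(\frac1{x+a}\Big),\qquad\text{where}\quad \Lambda(f)=\sum_z\sum_{h<\mu(z)}c_{z,h}\,f^{(h)}(z).$$

Here $\Lambda$ acts on functions of $x$, the $c_{z,h}$ are constants, and $\mu(z)$ is the number of occurrences of $z$ in the list. Differentiating with respect to $a$ gives $\Lambda((x+a)^{-2})=-R'(a)$.

By the choice of the $z_r$ we have $\Lambda(L'_\tau)=0$, that is,

$$\sum_{l\in\tau}\big(b_lR'(a_l)+R(a_l)\big)=0 .$$

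All terms are non-negative, so every offset equals $1$. Then $(x+1)^2L_\tau'(x)$ is a non-constant linear function, which cannot have $j\ge2$ zeros. ∎

### 2.3 Lower Bound

We now show that just above the threshold, the critical points can be placed freely in a small interval. This freedom will also give the hardness result.

**Lemma 2.2.** *Let $j\ge2$, $\kappa>\kappa_j$ and $d=\lfloor j/2\rfloor+1$. Let $\mu_2=\dots=\mu_d=2$, and let $\mu_1=2$ for odd $j$ and $\mu_1=1$ for even $j$. There are rationals $0<a_1<\dots<a_d<\kappa a_1$ and $\zeta>0$ with the following property. Put $W(x)=\prod_i(1+x/a_i)^{\mu_i}$. For all $z_1,\dots,z_j\in[0,\zeta]$, the expansion*

$$-\frac{\prod_{r}(x-z_r)}{W(x)}=\sum_{i=1}^d\Big(\frac{B_i}{(x+a_i)^2}-\frac{n_i}{x+a_i}\Big)\tag{3}$$

*has $n_i>0$ and $B_i\ge0$ for all $i$.*

*Proof.* Since $W$ has degree $j+1$, the expansion (3) exists for any distinct positive $a_i$ and any $z_r$. Its coefficients depend continuously on these numbers. For even $j$ we always have $B_1=0$.

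We start at the threshold. Consider

$$G(x)=\sum_{i=1}^s\frac{w_i}{(1+y_ix)^2}-\frac1{1+x}.$$

As $\int_0^1(1+yx)^{-2}dy=1/(1+x)$, this is the error of $\mathcal Q_j$ on the integrand $(1+yx)^{-2}$. Expanding the integrand in powers of $x$ and applying (2) shows that $G(x)=O(x^j)$ at $0$.

Let $1=a_1<\dots<a_d=\kappa_j$ be the distinct numbers among $1,1/y_1,\dots,1/y_s$. Then $GW$ is a polynomial of degree at most $j$, so $G=-\gamma x^j/W$. We have $\gamma>0$, because $xG(x)\to-1$ as $x\to\infty$. Thus, for these $a_i$ and $z_1=\dots=z_j=0$, the expansion (3) has

- $B_i>0$ whenever $\mu_i=2$,
- $n_1>0$, and
- $n_i=0$ for $i\ge2$.

It remains to make $n_2,\dots,n_d$ positive. Fix $i\ge2$ and let $H$ be the left side of (3) multiplied by $(x+a_i)^2$. Then $B_i=H(-a_i)$ and $n_i=-H'(-a_i)$. Taking the logarithmic derivative of $H$ gives

$$\frac{n_i}{B_i}=\sum_{r=1}^j\frac1{a_i+z_r}+\sum_{h\ne i}\frac{\mu_h}{a_h-a_i}.$$

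Now subtract the same small positive amount from all offsets. The first sum increases strictly and the second is unchanged, so $n_i$ becomes positive for every $i\ge2$. If the amount is small enough, the other positive coefficients stay positive and $a_d<\kappa a_1$.

Apart from the identity $B_1=0$ for even $j$, all required inequalities are now strict. They persist when we move the $a_i$ to nearby rationals and the $z_r$ within a small interval $[0,\zeta]$. ∎

**Observation 1.** *Let $a_i>0$ and $B_i\ge0$ be rationals, and let $n_i\ge2$ be integers. Then the right side of (3) equals $L'_\tau$ for a standard trajectory $\tau$ with rational data and $\sum_in_i$ links.*

To see this, use $n_i$ links of duration $2/a_i$, and put all retained observations at the origin. By Lagrange's theorem, $B_i/a_i$ is a sum of four rational squares. Use the four numbers as the coordinates of two of the held-out observations of these links, and put the others at the origin.

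Choosing distinct positive rationals $z_r$ in Lemma 2.2 and multiplying (3) by a suitable integer, we obtain the second half of the following theorem.

**Theorem 2.3.** *Let $j\ge2$. The log-likelihood of a trajectory of spread at most $\kappa_j$ has fewer than $j$ critical points, counted with multiplicity. For every $\kappa>\kappa_j$ there is a standard trajectory of spread less than $\kappa$ whose log-likelihood has $j$ simple critical points in $(0,\infty)$.*

In particular, all trajectories of spread at most $\kappa$ have bitonic log-likelihoods if and only if $\kappa\le2$. Moreover, $t$ interior local maxima require $2t-1$ critical points, and $2t-1$ simple critical points in $(0,\infty)$ yield $t$ such maxima. So their maximum number is $t(\kappa)$.

For $j=3$ the construction is explicit. For any $\rho>1$,

$$-\frac{(\rho-1)^3x^3}{(x+1)^2(x+\rho)^2}=\frac{\rho-1}{(x+1)^2}+\frac{\rho^3(\rho-1)}{(x+\rho)^2}-\frac{3\rho-1}{x+1}-\frac{\rho^2(\rho-3)}{x+\rho}.\tag{4}$$

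All four numerators on the right are positive exactly if $\rho>3$. By continuity, the conclusion of Lemma 2.2 for $j=3$ holds with the offsets $1$ and $\rho$, for every rational $\rho>3$.

## 3 Classification

We first translate Theorem 2.3 into a property of the deviances. Call a function on a set of reals a *valley* if it is first non-increasing and then non-decreasing. A function has *type $t$* if its domain splits into consecutive, possibly empty intervals $I_0,I_1,\dots,I_t$, such that it is non-decreasing on $I_0$ and a valley on each of the others.

**Observation 2.** *If $\tau$ has spread at most $\kappa$, then $D_\tau$ has type $t(\kappa)$.*

Indeed, with $t=t(\kappa)$, Lemma 2.1 shows that $D_\tau$ consists of at most $2t+1$ alternating monotone pieces. The last one is increasing. We pair the pieces from the right, and an unpaired first piece is then increasing.

The interval $I_0$ accounts for a local maximum of the likelihood at $x=0$. It can be removed by fixing the smallest selected value. For a function $f$ on a finite set $X$ and for $g\in X$, let

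$$X_g=\{x\in X:x\ge g\},\qquad f^g=\min(f,f(g))\ \text{ on }X_g .$$

If $\min S=g$, then $\min_Sf=\min_Sf^g$.

**Lemma 3.1.** *If $f$ has type $t$, then $X_g$ splits into at most $t$ intervals on each of which $f^g$ is a valley.*

*Proof.* Restricting a valley to an interval, or truncating it from above, yields a valley. If $I_0$ meets $X_g$, then $g\in I_0$. In that case $f^g$ is constant on $I_0\cap X_g$ and equal to its maximum $f(g)$, so this interval can be merged with $I_1$. ∎

### 3.1 Dynamic Programming for Spread at Most 3

As in [1], we assume here that the log-likelihoods are given as a table whose entries can be added and compared in constant time.

**Theorem 3.2.** *If every trajectory has spread at most $3$, an optimal discrete classification can be computed in $O(km^3)$ time.*

*Proof.* We try every candidate $g$ as the smallest value. Since $t(3)=1$, each $D^g_\tau$ is a valley by Lemma 3.1. Let $S=\{g=s_1<\dots<s_\ell\}$, and write $u_+=\max(u,0)$. The minimum of a valley is its first value minus its total descent, so

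$$\min_SD_\tau=D_\tau(g)-\sum_{i<\ell}\big(D^g_\tau(s_i)-D^g_\tau(s_{i+1})\big)_+ .$$

Consider the acyclic graph on the candidates $x\ge g$ in which the edge from $x$ to $x'>x$ has length

$$p-\sum_\tau\big(D_\tau^g(x)-D_\tau^g(x')\big)_+ .$$

Then $\operatorname{cost}(S)$ equals $p+\sum_\tau D_\tau(g)$ plus the length of the path $s_1,\dots,s_\ell$. Constructing the graph and finding a shortest path starting at $g$ takes $O(km^2)$ time for each $g$. ∎

### 3.2 Approximation for Arbitrary Spread

For larger spread we round a linear program, letting every trajectory commit to the valley that carries most of its fractional assignment. This idea is known from covering problems such as rectangle stabbing [3] and multi-shift scheduling [8]. We apply it to all sublevel sets of a valley at once.

**Lemma 3.3.** *Let $f_1,\dots,f_k$ be non-negative rational-valued functions of type $t$ on a finite set $X$. In polynomial time we can find a non-empty $S\subseteq X$ that minimises $p|S|+\sum_i\min_Sf_i$ to within a factor $t$.*

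*Proof.* For each $g\in X$ we solve the following program, in which $x$ ranges over $X_g$:

$$\begin{aligned}\text{minimise}\quad&p\sum_xu_x+\sum_{i,x}f_i^g(x)\,v_{i,x}\\ \text{subject to}\quad&\sum_xv_{i,x}=1,\qquad0\le v_{i,x}\le u_x,\qquad u_g=1 .\end{aligned}$$

If $g$ is the smallest element of an optimal set, the value of the program is at most the optimum.

Place half-open intervals of lengths $tu_x$ next to each other on the real line, in the order of $x$. Choose $\theta$ uniformly in $[0,1)$, and let $S$ contain those $x$ whose interval meets $\theta+\mathbb Z$. Then $g\in S$, and the expected size of $S$ is at most $t\sum_xu_x$. For an interval $I$ of $X_g$, writing $u(I)=\sum_{x\in I}u_x$, we have

$$\Pr[S\cap I=\emptyset]=(1-t\,u(I))_+ .$$

Fix $i$. Among the intervals given by Lemma 3.1 there is one, $J$, with $v_i(J)\ge1/t$. For every $\lambda\ge0$, the set $J_\lambda=\{x\in J:f_i^g(x)\le\lambda\}$ is an interval. Therefore

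$$\Pr\big[\min_Sf_i^g>\lambda\big]\le\big(1-t\,v_i(J_\lambda)\big)_+\le t\,v_i(J\setminus J_\lambda)\le t\,v_i(\{x:f^g_i(x)>\lambda\}).$$

Integrating over $\lambda$ shows that the expectation of $\min_Sf_i=\min_Sf_i^g$ is at most $t\sum_xf_i^g(x)v_{i,x}$.

So the expected objective is at most $t$ times the value of the program. As $\theta$ varies, only $O(|X|)$ different sets arise. We try all of them, for all $g$, and return the best. ∎

### 3.3 Continuous Model Parameter

To apply Lemma 3.3, we have to discretise the domain and round the deviances without changing their type.

**Theorem 3.4.** *Fix $\kappa\ge1$. Given trajectories of spread at most $\kappa$ and $\varepsilon>0$, a discrete or continuous classification of cost at most $t(\kappa)\,\mathrm{OPT}+\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $t=t(\kappa)$, let $N$ be the total number of links, and let $\gamma\in(0,1)$ be a rational that we fix below. In the discrete case put $X=\mathcal D$.

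In the continuous case, let $a_*$ be the smallest offset and $b^*$ the largest $b_l$ in the input. Let $X$ consist of the values $a_*((1+\gamma)^i-1)$ for $i=0,1,\dots$, up to the first one that is at least $b^*$. Then $|X|=O(\gamma^{-1}\log(2+b^*/a_*))$.

Rounding a parameter value up to $X$ increases each $\ln(x+a_l)$ by at most $\gamma$ and does not increase $b_l/(x+a_l)$. Beyond $\max X$, all log-likelihoods decrease. Hence some subset of $X$ has cost at most $\mathrm{OPT}+2N\gamma$, and $\max_XL_\tau$ is within $N\gamma$ of $\max_{\mathcal D}L_\tau$.

In both cases we can thus compute non-negative rationals within $\eta=3N\gamma$ of the values $D_\tau(x)$, for $x\in X$. By isolating the real zeros of the rational function $L_\tau'$, we distribute $X$ over the monotone pieces of $D_\tau$ in polynomial time. On each piece we replace the approximate values by their running maximum, taken in the direction in which $D_\tau$ increases. The error remains at most $\eta$, and the resulting function has type $t$.

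Lemma 3.3 now returns a set of cost at most $t(\mathrm{OPT}+2N\gamma+k\eta)+k\eta$. A choice of $\gamma=\Theta(\varepsilon/(tkN))$ completes the proof. ∎

Since $\mathrm{OPT}\ge p$, this is a $(t(\kappa)+\varepsilon)$-approximation whenever $p\ge1$. For $\kappa\le3$ it is a fully polynomial approximation scheme.

### 3.4 NP-hardness for Spread Above 3

We reduce from vertex cover in $t$-uniform hypergraphs. Vertices become parameter values, and each edge becomes a trajectory whose likelihood has almost equally high peaks at the vertices of that edge.

Fix $t\ge2$ and $\kappa>\kappa_{2t-1}$. Take $a_1,\dots,a_t$, $W$ and $\zeta$ from Lemma 2.2 with $j=2t-1$, and let $A=2\sum_i1/a_i$. For $x\ge0$ we have

$$0\le1-1/W(x)\le Ax.\tag{5}$$

The coefficients in the partial fraction expansion of $F/W$ are fixed rational linear functions of the coefficients of $F$. So there is a constant integer $c_0>0$ with the following property: for every integer polynomial $F$ of degree at most $2t-1$, the expansion of $c_0F/W$ in the form (3) has even integers $n_i$ and integers $B_i/a_i$.

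Let the hypergraph have vertices $1,\dots,V$ and $k\ge3$ edges, and let $\nu$ be the size of its smallest vertex cover. Smaller edges can be accommodated by repeating a vertex in the product below. The penalty $p$ may be any number that is at least $1$ and polynomially bounded in $k$, which includes AIC and BIC.

Choose a polynomially bounded multiple $c$ of $c_0$ with $c\ge4^{t+1}p$. Then choose a polynomially bounded integer $U$ such that

$$\bar x:=\frac{V+1}U\le\zeta\qquad\text{and}\qquad\eta:=AV^{2t}\bar x\le\frac1{2ckV}.$$

For an edge $e$, let

$$P_e(x)=\prod_{v\in e}(Ux-v)^2 .$$

By Rolle's theorem, all $2t-1$ zeros of $P_e'$ lie in $[1/U,V/U]\subseteq[0,\zeta]$. Its leading coefficient is positive. By Lemma 2.2 and Observation 1, there is a standard trajectory with offsets $a_1,\dots,a_t$ whose log-likelihood $L_e$ satisfies

$$L_e'=-c\,P_e'/W.\tag{6}$$

Since $t$ is constant, the integers $n_i$ and $B_i/a_i$ are polynomially bounded. The trajectory thus has polynomial length, and the four squares can be found by exhaustive search in polynomial time.

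The instance consists of these $k$ trajectories. Its domain is $[0,\infty)$ or $\{1/U,\dots,V/U\}$. We say that $x$ is *near* the vertex $v$ if $|Ux-v|<1/2$. No value is near two vertices.

**Lemma 3.5.** *For either domain, the deviance $D_e$ of edge $e$ satisfies:*

1. *$D_e(v/U)\le p/(kV)$ for all $v\in e$;*
2. *$D_e(x)\ge p$ if $x$ is not near any vertex of $e$.*

*Proof.* Integrating (6) by parts gives, for some constant $C_e$,

$$L_e(x)=C_e-c\,\frac{P_e(x)}{W(x)}-c\int_0^xP_e\,\frac{W'}{W^2}.$$

The integrand is non-negative, so $L_e\le C_e$ on $[0,\infty)$.

On $[0,\bar x]$ we have $P_e\le V^{2t}$. By (5), the integral is then at most $V^{2t}(1-1/W(\bar x))\le\eta$. Hence $L_e(v/U)\ge C_e-c\eta$ for $v\in e$, and so

$$D_e(v/U)\le2c\eta\le\frac1{kV}\le\frac p{kV}.$$

Next, let $x\le\bar x$ be near no vertex of $e$. Then $P_e(x)\ge4^{-t}$, and $1/W(x)\ge1-A\bar x\ge1/2$. Therefore

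$$L_e(x)\le C_e-c\,4^{-t}/2\le C_e-2p .$$

This applies in particular to $x=\bar x$. It extends to all $x>\bar x$, since $L_e$ is decreasing there by (6). Comparing with $L_e(v/U)$ for a vertex $v\in e$ gives $D_e(x)\ge2(2p-c\eta)\ge p$. ∎

**Lemma 3.6.** *We have $\mathrm{OPT}\le p(\nu+1/V)$. From any classification $S$ we can compute a vertex cover of size at most $\operatorname{cost}(S)/p$.*

*Proof.* For the first claim, select $v/U$ for every vertex $v$ of a smallest cover, and apply part 1 of Lemma 3.5.

For the second claim, take all vertices that have a value of $S$ near them. There are at most $|S|$ of these. Then add one vertex from each edge that is still uncovered. By part 2 of Lemma 3.5, each such edge contributes at least $p$ to the cost of $S$. ∎

An $\alpha$-approximate classification thus yields an $\alpha(1+1/V)$-approximate vertex cover. We can make $V$ as large as we like by adding isolated vertices.

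For $t=2$ this proves NP-hardness for every $\kappa>\kappa_3=3$. By (4), any two sampling intervals with a rational ratio greater than $3$ suffice. For larger $t$ we use two known results on vertex cover in $t$-uniform hypergraphs. For every $\varepsilon>0$, it is NP-hard to approximate

- within $t-1-\varepsilon$, for $t\ge3$ [2], and
- within $t-\varepsilon$, for $t\ge2$, if the Unique Games Conjecture holds [12].

It does not matter whether such results are stated for weighted vertices. Given a $t$-approximate value $Z$, we can cap the weights at $2tZ$ and round them up to multiples of $\varepsilon Z/(tV)$. We then replace each vertex by one copy per multiple, and each edge by all choices of one copy of each of its vertices. For fixed $t$ this takes polynomial time and loses a factor $1+\varepsilon$.

Finally, if $\kappa>3$ and $t=t(\kappa)$, then $t\ge2$ and $\kappa>\kappa_{2t-1}$. We obtain the following theorem.

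**Theorem 3.7.** *Fix $\kappa>3$ and let $t=t(\kappa)$. Consider discrete or continuous classification, with the AIC or the BIC penalty, of standard trajectories of spread at most $\kappa$.*

1. *The problem is NP-hard, even if only two different sampling intervals occur in the input.*
2. *A polynomial-time $\alpha$-approximation for it gives a polynomial-time $(\alpha+\varepsilon)$-approximation for vertex cover in $t$-uniform hypergraphs, for every $\varepsilon>0$.*
3. *For $t\ge3$, it is NP-hard to approximate within $t-1-\varepsilon$. Under the Unique Games Conjecture, it is NP-hard to approximate within $t-\varepsilon$ for all $t\ge2$.*

Two recent preprints prove NP-hardness of the factor $t-\varepsilon$ for vertex cover without the conjecture, for $t=2$ [13] and for $t\ge4$ [11]. With these results, part 2 shows that Theorem 3.4 is optimal unless $\mathrm P=\mathrm{NP}$ whenever $t(\kappa)\ne3$. For $t(\kappa)=3$, the hardness factor that follows from [11] is $1+\sqrt2-\varepsilon$.

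## 4 Discussion

We determined the number of critical points of the BBMM likelihood, and the approximability of classification, as functions of the spread. The algorithms restrict only the spread within each trajectory, so different animals may be tracked at very different rates.

The number of different sampling intervals can be taken into account as well. With at most $d$ different offsets per trajectory, the numerator of $L'_\tau$ has degree at most $2d-1$, so the deviances have type $d$. The reduction for $t$-uniform hypergraphs uses only $t$ offsets. Under the Unique Games Conjecture, the optimal approximation factor is therefore $\min(t(\kappa),d)$.

Lemma 2.1 is not specific to movement data. Consider a centred Gaussian vector with covariance $xK+M$, where $K$ and $M$ are known and positive definite. After simultaneous diagonalisation, its log-likelihood is half of (1) up to a constant, and the offsets are the eigenvalues of $K^{-1}M$. So it has at most $t(\kappa)$ interior local maxima, where $\kappa$ is the ratio of the extreme eigenvalues. This covers, for example, a random-effects variance when the mean and the sampling variances are known. Our proof does not cover profile likelihoods in which the mean is also estimated.

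Our lower bounds concern the worst case. The hard trajectories are long and carefully balanced, and they do not contradict the expectation of Alewijnse et al. [1] that real data will mostly have bitonic likelihoods. They do show that moderate variation of the sampling rate is not enough to guarantee this. Nor does it help that long gaps are rare. By (4), in the hard instances with two sampling intervals of ratio $\rho$, the fraction of long links is only about $(3\rho-1)/(\rho-1)^3$, which is roughly 4% for $\rho=10$.

For the continuous problem with $\kappa\le3$, the running time in Theorem 3.4 is polynomial in $1/\varepsilon$. We have not determined whether it can be made polynomial in $\log(1/\varepsilon)$.
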